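# A Size-Independent Approximation of the Likelihood Test for Topology Verification in Natural Gas Networks with Paired Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who works from the wrong natural gas network topology may apply harmful controls. The likelihood test that checks a topology against noisy measurements requires a nonconvex least squares fit. We ask how much a convex replacement for this fit must lose when the topology is wrong. We consider compressor-free Weymouth networks in which every non-reference node is either a zero-injection junction or carries both a pressure sensor and an injection sensor. The noise on injections and squared pressures is Gaussian. We give a second-order cone program of linear size whose value is within a factor $1+\kappa\gamma$ of the maximum likelihood residual, for every such network and all data. Here $\kappa\approx0.1116$, and $\gamma\ge1$ measures how unequal the noise levels of the nodes are. With equal noise levels, 11.2% more observations allow the convex test to match the error exponents of any test. The linear dependence on $\gamma$ is optimal unless P = NP. We also give a two-pipeline example in which the earlier semidefinite relaxation misses a shut pipeline with probability tending to one.

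**Index Terms:** Natural gas networks, generalized likelihood ratio test, second-order cone programming, approximation ratio, error exponents.

## I. Introduction

The control of a natural gas network relies on a record of which pipelines are in service. A failed valve or a corrupted database can make this record wrong. Topology verification uses sensor measurements to decide whether this has happened. The natural statistic is the maximum likelihood (ML) residual, which is the squared distance from the measurements to the nearest steady state of the recorded network. Computing it is a nonconvex problem.

In [1], Wang and Blum formulate verification as a generalized likelihood ratio test (GLRT) and relax each ML problem to a semidefinite program. In [2], semidefinite relaxation is applied to state estimation in electrical networks. The authors of [3] bound the error of penalized conic estimators in terms of the measurement noise. The authors of [4] estimate the state of a water network by successive linear approximation. For gas networks with known injections, the flow equations are solved by monotone operator methods in [5] and by convex relaxation in [6]. In [7], a power balance is used to describe the feasible states of a water network with fixed demands by convex constraints.

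These works do not bound the ratio between a relaxed residual and the true one on data that the model fails to explain. A verification test has to detect exactly such data. Therefore, in this paper we ask whether a convex program can retain a fixed fraction of the ML residual for all data, however large or meshed the network is, and without knowledge of the flow directions.

Under the model of Sections II and III, we prove the following results.

1. A second-order cone program approximates the residual within the factor $1+\kappa\gamma$, where $\kappa\approx0.1116$ and $\gamma$ is the sensor imbalance defined in (4). It also yields a steady state whose residual meets this bound (Theorem 2).
2. With $1+\kappa\gamma$ times as many observations, the resulting test matches both error exponents of any test, against all alternatives at once (Theorem 6).
3. For an absolute constant $\kappa_0>0$, approximation within $1+\kappa_0\gamma$ is NP-hard (Theorem 7). If nodes of unknown injection may be left without sensors, approximation within any factor is NP-hard.

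The relaxation in [1] has no finite approximation factor (Theorem 1). We also extend our guarantee, with weaker constants, to flow meters and, for small residuals, to noise on unsquared pressures.

Our tools come from Tellegen's identity [8], Minty's parametrization of monotone graphs [9], and convex representations of monotone operators [10], [11]. Such representations are used to bound the distance to a monotone graph in [12]. For $\gamma=1$, Minty's parametrization alone gives the factor 2, because it turns the set of steady states into the graph of a 1-Lipschitz map. We know of no better earlier factor for this problem. The improvement to 1.112 rests on a sharp inequality for the Weymouth law (Lemma 2).

### A. Notation and organization

We write $g(x)=x|x|$ and $[x]_+=\max(x,0)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the noise-weighted norm in (3). Table I lists the main symbols.

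**Table I. Main notation**

| Notation | Description |
|---|---|
| $\pi,\ q,\ \phi$ | Potentials, injections and flows |
| $\Gamma$ | Set of metered nodes |
| $s_i,\ \sigma_i$ | Noise standard deviations of $\pi_i$ and $q_i$ |
| $\gamma$ | Sensor imbalance |
| $D(y),\ R(y)$ | ML residual and its convex relaxation |

Section II gives the network model, and Section III the testing problem. Section IV introduces the convex test and proves its guarantee. Section V treats error exponents, and Section VI computational limits. Section VII contains two examples, and Section VIII concludes.

## II. Natural Gas Network Model

The recorded network is a connected directed graph with nodes $0,\dots,N$ and pipelines $1,\dots,L$. Parallel pipelines are allowed, and gas may flow against the direction of a pipeline. The reference node 0 has a known pressure $p_0$. The potential of node $i$ is $\pi_i=p_i^2-p_0^2$.

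Let $A\in\mathbb R^{L\times N}$ be the incidence matrix without the reference column, so that $(A\pi)_l=\pi_i-\pi_j$ for a pipeline $l$ from $i$ to $j$. A *state* is a triple $(\pi,q,\phi)$ that satisfies mass conservation and the Weymouth equation,
$$
q=A^T\phi,\qquad (A\pi)_l=c_l\,g(\phi_l),\quad l=1,\dots,L, \tag{1}
$$
where the constants $c_l>0$ are known. Potentials range over all real numbers. Nonnegativity of the squared pressures is addressed in Theorem 4. Every state satisfies the energy identity
$$
\pi^Tq=\sum_l c_l|\phi_l|^3. \tag{2}
$$

Some networks with compressors reduce to (1). The law used in [1] is $\alpha_lp_i^2-p_j^2=c_lg(\phi_l)$. If no compressor lies on a loop, there are numbers $\theta_i>0$ with $\theta_i=\alpha_l\theta_j$ on every pipeline. Then (1) holds with potentials $\theta_ip_i^2-\theta_0p_0^2$ and constants $\theta_jc_l$. The noise levels $s_i$ below are multiplied by $\theta_i$.

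## III. Topology Verification

Unless a statement says otherwise, we make two assumptions.

**Assumption 1.** Each node in a nonempty set $\Gamma\subseteq\{1,\dots,N\}$ has a pressure sensor and an injection sensor. Every other non-reference node is a junction. The condition $q_i=0$ at junctions is part of the definition of a state.

**Assumption 2.** For $i\in\Gamma$, each observation gives $\pi_i$ and $q_i$ with zero-mean Gaussian errors of standard deviations $s_i>0$ and $\sigma_i>0$. All errors are independent, and the state does not change between observations.

Let $z=(\pi_i,q_i)_{i\in\Gamma}$, and let $\mathcal M$ be the set of vectors $z$ that arise from states. By (2) and connectivity, a bound on $z$ bounds the whole state, so $\mathcal M$ is closed. Let $y=(\tilde\pi_i,\tilde q_i)_{i\in\Gamma}$ be the mean of $T$ observations. Define
$$
\|z\|^2=\sum_{i\in\Gamma}\Big(\frac{\pi_i^2}{s_i^2}+\frac{q_i^2}{\sigma_i^2}\Big),\qquad D(y)=\min_{z\in\mathcal M}\|z-y\|^2, \tag{3}
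$$
and
$$
\gamma=\frac{\max_i s_i\sigma_i}{\min_i s_i\sigma_i},\qquad \tau=\frac1{\max_i s_i\sigma_i}. \tag{4}
$$
The imbalance $\gamma$ does not depend on the graph, the pipeline constants or the units. It equals 1 if all metered nodes have the same noise levels.

We test $H_0$, that the mean of $y$ lies in $\mathcal M$, against $H_1$, that it does not. The false alarm and detection probabilities are $P_{fa}$ and $P_d$.

Up to a term independent of the topology, the maximized log-likelihood under $H_0$ is $-TD(y)/2$. The Standard GLRT of [1] compares this value with the best value over the other topologies. The first step of the fast algorithm in [1] thresholds the residual alone. We use the latter form, which loses nothing in error exponents by the argument of Section V.

The Relaxed GLRT of [1] optimizes over a positive semidefinite matrix. This matrix can be read as the second-moment matrix of a random vector $(p,\phi,1)$. Both the log-likelihood and the equations $p_i^2-p_j^2=c_l\phi_l^2$ are then taken in expectation. A random circulation around an unmetered loop is free in this formulation, with the following consequence.

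**Theorem 1 (A topology error missed by the Relaxed GLRT).** *Let the recorded network consist of two pipelines with constant $c$ from node 0 to node 1. In the true network, let one of them be shut, and let $q_1<0<p_1$. Suppose that $p_1$ and $q_1$ are measured with Gaussian noise as in [1], and that there are no flow meters. Then, with probability tending to one as $T\to\infty$, the log-likelihood ratio of the Relaxed GLRT is at most zero. That of the Standard GLRT tends to infinity.*

*Proof.* Let $\tilde p,\tilde q$ be the sample means. Since $p_0^2-p_1^2=cq_1^2$, the number
$$
V=(p_0^2-\tilde p^2)/c-\tilde q^2/4
$$
tends to $3q_1^2/4>0$. When $V>0$, take a centered random variable $\xi$ of variance $V$. Give node 1 the pressure $\tilde p$, and give the pipelines the flows $-\tilde q/2+\xi$ and $-\tilde q/2-\xi$.

Both pipeline equations hold in expectation. The pressure and the injection equal their sample means with probability one. The recorded topology therefore attains the unconstrained maximum of the likelihood, which no other topology can exceed.

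Without relaxation, the recorded equations force $\phi_1=\pm\phi_2$. Hence $q_1=0$ or $p_0^2-p_1^2=cq_1^2/4$. The true mean has positive distance from this set, while the residual of the true topology tends to zero. ∎

Thus the equivalence asserted in [1, Theorem 2] can fail for a topology other than the true one. The example does not contradict the simulations in [1], which include flow meters.

## IV. Energy-Relaxed GLRT

We also allow random flows, but we charge for any violation of (2).

Let $\mathcal K$ be the set of $(\phi,d,e)\in\mathbb R^3$ for which there are numbers $m_k^\pm\ge0$, $k=0,\dots,3$, with
$$
\begin{gathered}
m_0^++m_0^-=1,\quad \phi=m_1^+-m_1^-,\quad d=m_2^+-m_2^-,\quad e=m_3^++m_3^-,\\
(m_1^\pm)^2\le m_0^\pm m_2^\pm,\qquad (m_2^\pm)^2\le m_1^\pm m_3^\pm .
\end{gathered} \tag{5}
$$
The inequalities define four second-order cones, so $\mathcal K$ is convex. It contains $(x,g(x),|x|^3)$ for every real $x$: take $m_k=|x|^k$ on the side given by the sign of $x$, and zero on the other side.

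**Definition 1 (Energy-Relaxed GLRT).** Let
$$
R(y)=\min\ \|z-y\|^2+2\tau\,\mathcal E,\qquad \mathcal E=\sum_lc_le_l-\pi^Tq, \tag{6}
$$
subject to $q=A^T\phi$, to $q_i=0$ at junctions, and to
$$
(A\pi)_l=c_ld_l,\qquad(\phi_l,d_l,e_l)\in\mathcal K,\qquad l=1,\dots,L.
$$
The test decides $H_1$ when $R(y)$ exceeds a threshold $\rho$.

Although $-\pi^Tq$ is not convex, the objective is. Its quadratic part is
$$
\sum_{i\in\Gamma}\big(\pi_i^2/s_i^2-2\tau\pi_iq_i+q_i^2/\sigma_i^2\big),
$$
and $\tau s_i\sigma_i\le1$. Hence (6) is a second-order cone program with $O(N+L)$ variables and constraints.

**Lemma 1.** *For every solution of (5), there is a finitely valued random variable $X$ with*
$$
\mathbb EX=\phi,\qquad \mathbb Eg(X)=d,\qquad \mathbb EX^2=m_2^++m_2^-,\qquad \mathbb E|X|^3\le e .
$$
*Moreover, if $g(t)=d$, then*
$$
e-\phi d\ge|d|\,|\phi-t|\ge0. \tag{7}
$$

*Proof.* For each sign with $m_1^\pm>0$, put mass $(m_1^\pm)^2/m_2^\pm\le m_0^\pm$ at $\pm m_2^\pm/m_1^\pm$. If $m_1^\pm=0$, then $m_2^\pm=0$ and no mass is needed on that side. Put the remaining mass at zero. The moment relations follow from (5).

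Inequality (7) is clear for $d=0$. Otherwise, scaling and symmetry reduce it to $d=t=1$. Jensen's inequality gives $e\ge\max(1,|\phi|^3)$. So $e-\phi\ge1-\phi$ when $\phi\le1$, and $e-\phi\ge\phi^3-\phi\ge\phi-1$ when $\phi\ge1$. ∎

At every feasible point of (6),
$$
\mathcal E=\sum_lc_l(e_l-\phi_ld_l)\ge0 .
$$
A bound on the objective therefore bounds $z$ and every $e_l$. By (5) and connectivity it bounds all the variables, so the minimum is attained.

We next define the constant $\kappa$. Let
$$
\beta=1+\sqrt3-\sqrt{3+2\sqrt3}\approx0.18959,
$$
which satisfies $(1+\beta^2)^2=4\beta(1+\beta)^2$. For $-\beta\le t\le1$, put
$$
u=\frac{t+\beta}{1+\beta},\qquad v=\frac{g(t)+\beta^2}{1+\beta^2},\qquad
\kappa=\max_{-\beta\le t\le1}\Big(\sqrt{u(1-v)}-\sqrt{v(1-u)}\Big)^2. \tag{8}
$$

**Lemma 2 (Sharp pipeline inequality).** *For all $(\phi,d,e)\in\mathcal K$ and all real $t$,*
$$
(t-\phi)\big(d-g(t)\big)\le\kappa\,(e-\phi d). \tag{9}
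$$
*The value of the constant is $\kappa\approx0.11165$. Equality holds, with both sides positive, at a point with $t=t_*\approx0.2783$, $\phi\approx0.0723$ and $d\approx0.1921$.*

*Proof.* See Appendix A. ∎

In the language of [10], [11], inequality (9) compares the gaps of the smallest and the largest convex representations of the graph of $g$. Monotonicity alone gives it with constant 1.

**Theorem 2 (Approximation of the ML residual).** *Under Assumptions 1 and 2, for every network and every $y$,*
$$
R(y)\le D(y)\le(1+\kappa\gamma)\,R(y). \tag{10}
$$
*From any feasible point of (6) with objective value $R'$, one unconstrained convex minimization produces a state with $\|\hat z-y\|^2\le(1+\kappa\gamma)R'$.*

*Proof.* By (2), every state gives a feasible point with $\mathcal E=0$. This proves the first inequality.

Now take a feasible point and mark its variables with bars. Let $\hat\pi$ minimize
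$$
\frac23\sum_lc_l^{-1/2}|(A\pi)_l|^{3/2}-\bar q^T\pi+\sum_{i\in\Gamma}\frac{\sigma_i}{2s_i}(\pi_i-\bar\pi_i)^2. \tag{11}
$$
This function is convex and differentiable, and it is coercive because the graph is connected. Put $\hat\phi_l=g^{-1}((A\hat\pi)_l/c_l)$ and $\hat q=A^T\hat\phi$.

Stationarity gives $\hat q_i=0$ at junctions, so $(\hat\pi,\hat q,\hat\phi)$ is a state. At metered nodes it gives
$$
\frac{\hat q_i-\bar q_i}{\sigma_i}=\frac{\bar\pi_i-\hat\pi_i}{s_i}=:\zeta_i .
$$
Passing from nodes to pipelines and applying Lemma 2, we obtain
$$
\sum_{i\in\Gamma}s_i\sigma_i\zeta_i^2=(\hat q-\bar q)^T(\bar\pi-\hat\pi)=\sum_lc_l(\hat\phi_l-\bar\phi_l)\big(\bar d_l-g(\hat\phi_l)\big)\le\kappa\bar{\mathcal E}. \tag{12}
$$
Write $R_1=\|\bar z-y\|^2$ and $R_2=2\tau\bar{\mathcal E}$. Since $s_i\sigma_i\ge1/(\gamma\tau)$, inequality (12) gives
$$
\|\hat z-\bar z\|^2=2|\zeta|^2\le\kappa\gamma R_2 .
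$$
The triangle and Cauchy–Schwarz inequalities now yield
$$
\|\hat z-y\|^2\le\big(\sqrt{R_1}+\sqrt{\kappa\gamma R_2}\big)^2\le(1+\kappa\gamma)(R_1+R_2).
$$
Applying this to a minimizer of (6) proves (10). ∎

### A. Exactness for small residuals

Nothing is lost when all measured potential drops are large compared with the residual. Set $s_0=\tilde\pi_0=0$.

**Theorem 3 (Exactness).** *Suppose that all non-reference nodes are metered, and that every pipeline, with ends $i$ and $j$, satisfies*
$$
|\tilde\pi_i-\tilde\pi_j|>(1+\gamma)\sqrt{(s_i^2+s_j^2)R(y)} .
$$
*Then every minimizer of (6) is a state, and $R(y)=D(y)$.*

*Proof.* Take a minimizer. Put $\eta_i=(\bar q_i-\tilde q_i)/\sigma_i^2$ and $\eta_0=0$. Fix a pipeline $l$ from $i$ to $j$, and let $t=g^{-1}(\bar d_l)$.

Move $(\bar\phi_l,\bar d_l,\bar e_l)$ toward $(t,\bar d_l,|t|^3)$, keeping $\pi$ fixed and updating $q$. The move is feasible, so the directional derivative of the objective is nonnegative. Together with (7), this gives
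$$
(t-\bar\phi_l)(\eta_i-\eta_j)\ge\tau c_l(\bar e_l-\bar\phi_l\bar d_l)\ge\tau|\bar\pi_i-\bar\pi_j|\,|t-\bar\phi_l| .
$$
Let $S=\sqrt{(s_i^2+s_j^2)R(y)}$. We have $\|\bar z-y\|^2\le R(y)$ and $1/\sigma_i\le\gamma\tau s_i$. Cauchy–Schwarz and the hypothesis therefore give $|\eta_i-\eta_j|\le\gamma\tau S$ and $|\bar\pi_i-\bar\pi_j|>\gamma S$. Hence $\bar\phi_l=t$ and $\bar e_l=\bar\phi_l\bar d_l$ for every $l$. ∎

### B. Other measurement models

In [1], the noise is added to $p_i$ rather than to $\pi_i$. Let its standard deviation be $\sigma_{p,i}$, and let the sample means be $\tilde p_i>0$. The ML residual is then
$$
D_p=\min\sum_{i\in\Gamma}\Big(\frac{(p_i-\tilde p_i)^2}{\sigma_{p,i}^2}+\frac{(q_i-\tilde q_i)^2}{\sigma_i^2}\Big),
$$
taken over states with real nonnegative pressures.

**Theorem 4 (Noise on unsquared pressures).** *Compute $R$ and $\gamma$ with $\tilde\pi_i=\tilde p_i^2-p_0^2$ and $s_i=2\tilde p_i\sigma_{p,i}$. If*
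$$
\epsilon:=\sqrt{(1+\kappa\gamma)R}\ \max_i\frac{\sigma_{p,i}}{\tilde p_i}\le\frac12,
$$
*then $(1+\epsilon)^{-2}R\le D_p\le(1-\epsilon)^{-2}(1+\kappa\gamma)R$.*

*Proof.* For $p_i\ge0$,
$$
\frac{|\pi_i-\tilde\pi_i|}{s_i}=\frac{p_i+\tilde p_i}{2\tilde p_i}\cdot\frac{|p_i-\tilde p_i|}{\sigma_{p,i}}. \tag{13}
$$
The state from Theorem 2 has $|\hat\pi_i-\tilde\pi_i|\le2\epsilon\tilde p_i^2$ on $\Gamma$. Its pressures there are real and satisfy $\hat p_i\ge(1-2\epsilon)\tilde p_i$. They are also real at junctions, because the smallest potential is attained in $\Gamma\cup\{0\}$. The first factor on the right of (13) is at least $1-\epsilon$, which proves the upper bound.

For the lower bound we may assume $D_p\le R$. A minimizer for $D_p$ then has $|p_i-\tilde p_i|\le\epsilon\tilde p_i$. So (13) gives $R\le D\le(1+\epsilon)^2D_p$. ∎

If the variances are the same at all nodes, as in the model of [1], this $\gamma$ is the ratio of the largest to the smallest measured pressure.

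Now return to Assumption 2, and add flow meters on a set $\Psi$ of pipelines. Let their mean readings be $\tilde\phi_l$ and their noise levels $\varsigma_l$. Define $D_\Psi$ by adding $\sum_{l\in\Psi}(\phi_l-\tilde\phi_l)^2/\varsigma_l^2$ to the ML objective. Define $R_\Psi$ by adding to (6) the affine term
$$
R_3=\sum_{l\in\Psi}\big(m_{2,l}^++m_{2,l}^--2\tilde\phi_l\phi_l+\tilde\phi_l^2\big)/\varsigma_l^2 .
$$

**Theorem 5 (Flow meters).** *Suppose that $\tilde\phi_l\ne0$ on $\Psi$, and let $\gamma'=\max_{l\in\Psi}(\tau c_l|\tilde\phi_l|\varsigma_l^2)^{-1}$. Then*
$$
R_\Psi\le D_\Psi\le\max\{4,\ 1+\kappa\gamma+8\gamma'\}\,R_\Psi .
$$

*Proof.* The first inequality holds as before. For the second, we claim that for all real $t,x,a$,
$$
|a|(t-a)^2\le4|a|(x-a)^2+16(t-x)\big(g(t)-g(x)\big). \tag{14}
$$
By scaling and symmetry, it suffices to treat $a=1$ and $|t-1|>2|x-1|$. In that case $|t-x|>|t-1|/2$ and $|t|+|x|>1/2$. The claim follows from
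$$
(t-x)\big(g(t)-g(x)\big)\ge\tfrac12(|t|+|x|)(t-x)^2 .
$$

Apply (11) to a minimizer, and let $X_l$ be the random variables of Lemma 1. By the equalities in (12),
$$
\sum_lc_l\,\mathbb E\big[(\hat\phi_l-X_l)(g(\hat\phi_l)-g(X_l))\big]\le\bar{\mathcal E}-\sum_is_i\sigma_i\zeta_i^2\le\bar{\mathcal E},
$$
and each term on the left is nonnegative. Use (14) with $(t,x,a)=(\hat\phi_l,X_l,\tilde\phi_l)$, divide by $|\tilde\phi_l|\varsigma_l^2$, take expectations and sum over $\Psi$. The meter residual of the state is at most $4R_3+8\gamma'R_2$. Its node residual is at most $(1+\kappa\gamma)(R_1+R_2)$ by Theorem 2. ∎

## V. Asymptotic Performance

We now express Theorem 2 as a number of observations. The argument is the Gaussian form of Hoeffding's argument for goodness-of-fit tests [13]. Let $Q(x)=\Pr(\chi^2_{2|\Gamma|}\ge x)$, so that $Q(2Tx)=e^{-Tx+o(T)}$ for fixed $x\ge0$.

**Theorem 6 (Error exponents).** *Under Assumptions 1 and 2, fix $E_0>0$, and put*
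$$
K=1+\kappa\gamma,\qquad E_1(z)=\tfrac12\Big[\sqrt{D(z)}-\sqrt{2E_0}\Big]_+^2 .
$$

*(a) Suppose that a sequence of tests using $T$ observations has $P_{fa}\le e^{-TE_0+o(T)}$ at every point of $\mathcal M$. Then $1-P_d\ge e^{-TE_1(z)-o(T)}$ at every true mean $z\notin\mathcal M$.*

*(b) The Energy-Relaxed GLRT with $\lceil KT\rceil$ observations and $\rho=2E_0/K$ satisfies*
$$
P_{fa}\le Q(2TE_0),\qquad 1-P_d\le Q\big(2TE_1(z)\big)
$$
*for every $T$, every point of $\mathcal M$ and every true mean $z\notin\mathcal M$.*

*Proof.* (a) Apply the Neyman–Pearson lemma to $z$ and a nearest point of $\mathcal M$. With $\Phi$ the standard normal distribution function, it gives
$$
1-P_d\ge\Phi\Big(\Phi^{-1}(1-P_{fa})-\sqrt{TD(z)}\Big).
$$
The hypothesis gives $\Phi^{-1}(1-P_{fa})\ge(1-o(1))\sqrt{2TE_0}$, and the claim follows.

(b) If the true mean is $z$, then $\lceil KT\rceil\|y-z\|^2$ has the $\chi^2_{2|\Gamma|}$ law. For $z\in\mathcal M$, a false alarm requires $\|y-z\|^2\ge R(y)>2E_0/K$. For $z\notin\mathcal M$, a miss implies $D(y)\le KR(y)\le2E_0$. Since $\sqrt D$ is 1-Lipschitz, this requires $\|y-z\|^2\ge2E_1(z)$. ∎

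For $\gamma=1$ we have $K<1.112$. The test solves one convex program and does not search over alternative topologies.

## VI. Computational Limits

The next result shows that a constant loss at $\gamma=1$ and a loss linear in $\gamma$ are both unavoidable unless P = NP. An algorithm *approximates $D$ within $F$* if, given rational data and variances, it returns a number between $D(y)$ and $FD(y)+1$.

**Theorem 7 (Hardness of approximation).** *There is an absolute constant $\kappa_0>0$ such that, for every rational $\gamma_0\ge1$, approximating $D$ within $1+\kappa_0\gamma_0$ is NP-hard on instances with $\gamma\le\gamma_0$. This holds even if all $c_l=1$ and all non-reference nodes are metered and have bounded degree.*

*If nodes with unknown injection and no sensors are allowed, approximation within any factor is NP-hard.*

*Proof.* See Appendix B. ∎

After adding two nodes, the hard data can be taken to be the noiseless readings of another network. Give one new node a potential above all the others, and the other a potential below all the others. Form the true network by joining every old node to both, with constants chosen to produce the injections $\tilde q_i$. In the recorded network, join each new node only to the reference, with a constant that fits its readings. The residual is unchanged.

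## VII. Numerical Examples

Both examples are evaluated directly, without simulation.

*A shut twin pipeline.* Take the networks of Theorem 1 under Assumption 2, with $c=s_1=\sigma_1=1$ and $y=(-1,-1)$. The ML problem minimizes $(x^2-1)^2+(2x-1)^2$ over the common flow $x\ge0$. The minimizer solves $x^3+x=1$, so $D\approx0.4186$. Theorem 2 gives $R>0.376$. The energy term charges for the random circulation that hid this error in Theorem 1.

*The factor in (10) is attained for every $\gamma\ge30$.* Join each of nodes 1 and 2 to the reference by a pipeline with $c=1$, directed toward the reference. Give node 2 zero data and $s_2=\sigma_2=1$, so that $\tau=1$. At node 1, choose $s_1\sigma_1=1/\gamma$ and $s_1/\sigma_1=2t_*$.

Let $(\phi,d,e)$ be the equality point of Lemma 2, and put $\mathcal E=e-\phi d$. Since $t_*$ maximizes the left side of (9), we have $d-t_*^2=2t_*(t_*-\phi)$. At node 1, set
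$$
\bar z=(d,\phi),\qquad\hat z=(t_*^2,t_*),\qquad y=\bar z+\frac{\bar z-\hat z}{\kappa\gamma}.
$$
Then $\|\hat z-\bar z\|^2=2\kappa\gamma\mathcal E$, and therefore
$$
R(y)\le2\mathcal E\Big(1+\frac1{\kappa\gamma}\Big),\qquad\|\hat z-y\|^2=(1+\kappa\gamma)\cdot2\mathcal E\Big(1+\frac1{\kappa\gamma}\Big).
$$

For $\gamma\ge30$ both coordinates of $y$ are positive, so the nearest state has nonnegative flow. On that half-line, the derivative of the squared distance is a cubic with positive leading term, no quadratic term and negative constant term. It has exactly one positive root. This root is $t_*$, because $y-\hat z$ is normal to the Weymouth curve in the weighted inner product. Hence $D(y)=\|\hat z-y\|^2$, and (10) forces $D(y)=(1+\kappa\gamma)R(y)$.

## VIII. Conclusions and Discussion

With paired pressure and injection sensors, the curvature of the Gaussian likelihood is large enough to absorb the nonconvex part of the energy identity. The resulting convex residual is within $1+\kappa\gamma$ of the ML residual, whatever the graph, the pipeline constants and the data. Unless P = NP, the best factor available in polynomial time is $1+\Theta(\gamma)$.

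We have not determined the exact hardness threshold, or whether (10) is tight for small $\gamma$. The guarantee applies to each residual, and not to the difference of two residuals used in the Standard GLRT. Compressors on loops generally break (2) and are not covered.

## Appendix A. The Proof of Lemma 2: Sharp Pipeline Inequality

Put $b=2(1+\beta)/(1+\beta^2)$, $r=\beta^2b$, $\mu=2-r$ and $\lambda=1-2r$. The definition of $b$ gives $\mu=b-2\beta$, and the equation for $\beta$ gives $\lambda=2\beta b-\beta^2$. Expansion then shows that
$$
W(x):=|x|^3-\mu g(x)+\lambda x+r=\begin{cases}(x-1)^2(x+r),&x\ge0,\\(x+\beta)^2(b-x),&x\le0.\end{cases} \tag{15}
$$
Thus $W\ge0$, with zeros exactly at $1$ and $-\beta$.

**Step 1: Reduction to one chord.** If $d=g(\phi)$, the left side of (9) is nonpositive, and (7) finishes the proof. By symmetry, we may assume $d>g(\phi)$.

For $a\ge a_0=\max(\phi,-\phi/\beta)$, consider the chord of the graph of $g$ over $[-\beta a,a]$. Its height at $\phi$ is
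$$
a^2-\frac{1+\beta^2}{1+\beta}\,a(a-\phi).
$$
This equals $g(\phi)$ at $a_0$ and tends to infinity with $a$. So it equals $d$ for some $a>a_0$. Replacing $(t,\phi,d,e)$ by $(t/a,\phi/a,d/a^2,e/a^3)$, we may take $a=1$. Then
$$
(\phi,d)=w\,(1,1)+(1-w)(-\beta,-\beta^2)\qquad\text{for some }0<w<1 .
$$

**Step 2: The right side.** Let $Y$ equal $1$ with probability $w$ and $-\beta$ otherwise. Let $X$ be given by Lemma 1. The two variables have the same mean and the same mean of $g$, and $\mathbb EW(X)\ge0=\mathbb EW(Y)$. Hence $e\ge\mathbb E|X|^3\ge\mathbb E|Y|^3$, and
$$
e-\phi d\ge\operatorname{Cov}(Y,g(Y))=(1+\beta)(1+\beta^2)\,w(1-w). \tag{16}
$$

**Step 3: The left side.** The left side of (9) is positive only if $t>\phi$ and $g(t)<d$. In that case $-\beta<t<1$, and with $u,v$ as in (8) it equals $(1+\beta)(1+\beta^2)(u-w)(w-v)$. By the arithmetic–geometric mean inequality,
$$
\begin{aligned}
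\frac{(u-w)(w-v)}{w(1-w)}&=u(1-v)+v(1-u)-uv\frac{1-w}{w}-(1-u)(1-v)\frac{w}{1-w}\\
&\le\Big(\sqrt{u(1-v)}-\sqrt{v(1-u)}\Big)^2\le\kappa .
\end{aligned} \tag{17}
$$
Together with (16), this proves (9).

**Step 4: The value of $\kappa$.** The function maximized in (8) is $\sin^2\psi(t)$, where $\psi=\arcsin\sqrt u-\arcsin\sqrt v$. The angle $\psi$ vanishes at both ends of the interval, and
$$
2\psi'(t)=\frac1{\sqrt{(t+\beta)(1-t)}}-\frac{2|t|}{\sqrt{(g(t)+\beta^2)(1-g(t))}} .
$$
For $t=-x$ with $0\le x<\beta$, the derivative is positive if $(\beta+x)(1+x^2)>4x^2(1+x)$. This holds because $4\beta(1+\beta)<1$. For $0\le t<1$, the derivative is positive exactly when
$$
3t^3-(1-4\beta)t^2-\beta^2t-\beta^2<0 .
$$
By Descartes' rule, this cubic has a single positive root $t_*\approx0.27830$, which is therefore the maximizer. There $u\approx0.39332$, $v\approx0.10946$ and $\kappa\approx0.11165$.

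Equality holds in (16) for $e=\mathbb E|Y|^3$. It holds in (17) for $t=t_*$ and
$$
\frac{w}{1-w}=\sqrt{\frac{uv}{(1-u)(1-v)}} .
$$
This gives $w\approx0.2201$ and the stated point. ∎

## Appendix B. The Proof of Theorem 7: Hardness of Approximation

We use Petrank's theorem on bounded three-dimensional matching [14]. There are constants $B$ and $\epsilon_0>0$ with the following property. Given $3n$ elements and a family of triples, with each element in at most $B$ triples, it is NP-hard to distinguish these two cases:

- **Yes:** there are $n$ disjoint triples.
- **No:** every disjoint subfamily has at most $(1-\epsilon_0)n$ triples.

Given a subfamily $S$, call an element *bad* if $S$ does not cover it exactly once. Suppose that there are $k$ bad elements. Deleting the at most $Bk$ triples that contain one leaves a disjoint family covering at least $3n-(3B+1)k$ elements. So in the No case every $S$ has $\Omega(n)$ bad elements. All implied constants below depend only on $B$ and $\epsilon_0$.

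**Step 1: A constant gap for $\gamma=1$.** Create a node for each triple $u$ and for each element $j$. Add a pipeline $u\to j$ whenever $j\in u$, and a pipeline $j\to0$ for every $j$. Set all $c_l$, $s_i$ and $\sigma_i$ equal to 1.

Let $a=3(1+\beta)/(1+\beta^2)$. Put $W_l(x)=a^3W(x/a)$ on the pipelines $u\to j$, and $W_l(x)=|x|^3$ on the pipelines $j\to0$. In both cases
$$
W_l(x)=|x|^3-\mu_lg(x)+(A\omega)_l\,x+r_l
$$
for suitable constants $\mu_l$ and $r_l$, where $\omega_u=\lambda a^2$ and $\omega_j=0$. Write $\boldsymbol\mu=(\mu_l)_l$. If element $j$ lies in $k_j$ triples, define
$$
f_j=-a+(k_j-1)\beta a,\qquad f_u=3a-a^2=-3\beta a+\beta^2a^2 .
$$
Choose the data $\tilde q=f-\omega$ and $\tilde\pi=A^T\boldsymbol\mu-f$. By (1) and (2), every state satisfies
$$
\|z-y\|^2=C+|q-\pi-f|^2+2\sum_lW_l(\phi_l), \tag{18}
$$
where $C=\|y\|^2-|f|^2-2\sum_lr_l=O(n)$.

In the Yes case, set $\pi_j=0$ at all elements. Set $\pi_u=a^2$ on the chosen triples and $\pi_u=-\beta^2a^2$ on the others. All terms after $C$ in (18) vanish, so $D=C$.

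In the No case, take any state and let $S=\{u:\pi_u>0\}$. Every pipeline has exactly one end at an element node. So (18) is at least $C+\sum_j\Lambda_j$, where
$$
\Lambda_j=(q_j-\pi_j-f_j)^2+2\sum_{l\text{ at }j}W_l(\phi_l).
$$
This is a continuous coercive function of $\pi_j$ and the adjacent $\pi_u$. It vanishes only if $\pi_j=0$, exactly one adjacent $\pi_u$ equals $a^2$, and the others equal $-\beta^2a^2$. Near these zeros, $j$ is not bad.

Only finitely many functions $\Lambda_j$ occur, since $k_j\le B$. By compactness, $\Lambda_j$ is bounded below by a positive constant whenever $j$ is bad. Hence $D\ge C+\Omega(n)$.

Replacing $y$ by a rational vector within distance 1 changes $\sqrt D$ by at most 1. Since $D\le\|y\|^2=O(n)$, it changes $D$ by $O(\sqrt n)$. Approximation within $1+\kappa_1$ is therefore NP-hard for some $\kappa_1>0$.

**Step 2: A gap proportional to $\gamma_0$.** Keep the same graph. For each triple $u$, add nodes $u',u_0,u_1$ and the four pipelines from $\{u,u'\}$ to $\{u_0,u_1\}$, all with $c_l=1$.

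Give $u$ and $u'$ unit noise variances and zero data. Call the other non-reference nodes *precise*, and give them $s_i^2=\sigma_i^2=1/\gamma_0$. Their data $(\tilde\pi,\tilde q)$ are $(0,-1)$ at each $j$ and each $u_0$, and $(1,1)$ at each $u_1$.

In the Yes case, give the precise nodes their measured potentials. Set $(\pi_u,\pi_{u'})=(1,0)$ on the chosen triples and $(0,1)$ on the others. All precise readings are fitted exactly, so $D=O(n)$.

For the No case, write $h=g^{-1}$. An exact fit at $u_0$ and $u_1$ means that
$$
h(\pi_u)+h(\pi_{u'})=1,\qquad h(\pi_u-1)+h(\pi_{u'}-1)=-1. \tag{19}
$$
Let $x=h(\pi_u)$, so that $h(\pi_{u'})=1-x$. If $0<x<1$, the second sum is
$$
-\sqrt{1-x^2}-\sqrt{1-(1-x)^2}<-1 .
$$
If $x>1$, it is
$$
\sqrt{x^2-1}-\sqrt{1+(x-1)^2}>(x-1)-x=-1 .
$$
The case $x<0$ is symmetric. So (19) forces $\pi_u\in\{0,1\}$.

This conclusion is stable. Consider a sequence of states whose unweighted errors at $u_0$ and $u_1$ tend to zero. If one of $|\pi_u|,|\pi_{u'}|$ tended to infinity along a subsequence, the balance at $u_0$ would force the other to do so. Since $h'\to0$ at infinity, $q_{u_1}-q_{u_0}$ would then tend to 0 instead of 2. The pairs $(\pi_u,\pi_{u'})$ are therefore bounded, and their limit points solve (19).

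Given a state, let $S=\{u:\pi_u>1/2\}$. By the preceding paragraph, there is a constant $\delta>0$ with the following property. Suppose that the unweighted squared errors at $j$, and at $u_0,u_1$ for all $u\ni j$, sum to less than $\delta$. Then
$$
-q_j=\sum_{u\ni j}h(\pi_u-\pi_j)-h(\pi_j)
$$
is within $1/4$ of both 1 and the number of triples of $S$ that contain $j$. So $j$ is not bad.

Each precise node is counted by at most three elements, and its squared errors have weight $\gamma_0$. Hence $D=\Omega(\gamma_0n)$ in the No case. For some $\kappa_2>0$, approximation within $\kappa_2\gamma_0$ is therefore NP-hard whenever $\kappa_2\gamma_0\ge1$.

**Step 3: Conclusion.** Put $\kappa_0=\kappa_1\kappa_2/(1+\kappa_1)$. Then $1+\kappa_0\gamma_0$ is a convex combination of $1+\kappa_1$ and $\kappa_2\gamma_0$, so it is at most the larger of the two. This proves the first claim.

For the second claim, remove the sensors at all nodes $u$ and $u'$ in Step 2. The residual becomes 0 in the Yes case and remains $\Omega(n)$ in the No case. ∎
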